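# Learning Orthogonal Multi-Index Models: The Sharp Cost of Directional Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Lee showed that a sum of $P$ orthogonal ridge functions in $\mathbb R^d$ can be learned in two steps: second-order terms reveal the span of the directions, and terms of order $L\ge3$ reveal the directions themselves. For equal signal strengths, their online SGD algorithm uses $\tilde O(dP^{L-1})$ samples. We determine the cost of the problem itself, up to logarithmic factors, for $f_*(x)=P^{-1/2}\sum_k a_k\phi(v_k\cdot x)$ with arbitrary strengths $a_k\in[1,2]$.

The answer is a local criterion. With $n\ge dP$ samples, higher-order terms can separate $N(n)$ neurons, where $N(n)$ is determined by cumulants of $\phi$, and second-order terms can distinguish strengths at distance $\sqrt{PN(n)/n}$. All directions can be found when no window of this width contains more than $N(n)$ strengths. We give a polynomial-time algorithm and, under any constant label noise, a matching low-degree lower bound that allows arbitrary label transformations. For ReLU the threshold is $dP+P^3$ with equal strengths and $dP+P^{7/3}$ with evenly spread strengths. For $\phi=h_2+h_L$ it never exceeds $dP+P^4$.

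## 1 Introduction

A two-layer network is a sum of ridge functions, and the main difficulty in learning one is to find their directions. For Gaussian inputs and a single direction, one integer predicts the cost. It is the information exponent for online SGD [BAGJ21], and the generative exponent for general efficient algorithms [DPLB24].

Ren and Lee [RL24] observed that the lowest order no longer tells the whole story when there are many directions. Suppose that $f_*$ is a sum of $P$ copies of $\phi$ along orthonormal directions. Its quadratic part is invariant under rotations of their span, so it identifies the span and nothing more. The next nonzero Hermite coefficient, of order $L$, breaks this symmetry. Using both, they obtain $\tilde O(dP^{L-1})$ samples.

This leaves two questions. First, how expensive is it really to pass from the span to the directions, and is $L$ the parameter that decides this? Second, what can the quadratic part contribute when the strengths are unequal? They pose the second as an open problem. We answer both at the level of polynomial-time algorithms.

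For $z\sim\mathcal N(0,1)$, let $j_l$ be the least $j\ge1$ for which the joint cumulant of $j$ copies of $\phi(z)$ and $l$ copies of $z$ is nonzero, with $j_l=\infty$ if there is none. Put
$$
N(n)=\max_{3\le l\le L}\Big(\frac n{P^{j_l}}\Big)^{2/l},\qquad \Delta(n)=\sqrt{\frac{P\,N(n)}n}. \tag{1}
$$

**Theorem 1.1 (Informal version of Theorem 2.1).** *Let $n\ge dP$. Call neuron $k$ crowded if more than $N(n)$ strengths lie within $\Delta(n)$ of $a_k$. Up to logarithmic factors in $n$, a polynomial-time algorithm recovers all but $o(P)$ of the other neurons, and it recovers every neuron if none is crowded. With noisy labels, no low-degree estimator has a smaller error than the part of $f_*$ of order at least three carried by the crowded neurons.*

Complete recovery thus costs $\tilde\Theta(dP+P^\kappa)$ samples in the following examples (Corollary 2.2).

| Link, with $\hat\phi_2\neq0$ | $\kappa$ for $a_k=1$ | $\kappa$ for $a_k=1+k/P$ |
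|---|---|---|
| $L=3$ | $5/2$ | $11/5$ |
| $L=4$, for example ReLU | $3$ | $7/3$ |
| $h_2+h_L$ with $L\ge6$ | $4$ | $\min\{3-\frac4{L+2},\frac83\}$ |

The costs of finding the span and the directions add. The order $L$ does not determine the exponent. Unequal strengths help by a polynomial factor, but at $P=d$ the threshold stays polynomially above the number of parameters.

**Organization.** Section 2 gives the model, the algorithm and the theorem. Section 3 explains (1) heuristically. Section 4 presents the tools for the lower bound, and Section 5 discusses limitations. All proofs are in the appendix.

### 1.1 Related work

For a bounded number of directions, sharp thresholds are given in [DLB25, LM26]. Those results concern the span. For growing $P$ and no second-order term, SGD guarantees appear in [OSSW24] and, with unequal strengths, in [RNWL25]. Projecting onto the span before decomposing a tensor goes back at least to [ZSJ+17], whose sample size is linear in $d$.

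Powers of the link have appeared before in this context. The statistical query bounds of [OSSW24] use links whose low powers are orthogonal to low-degree Hermite polynomials. The noise sensitivity exponent of [DKLM26] is the least $j$ with $\mathbb E[\phi^jh_2]\ne0$. For even links it gives the weak-recovery threshold $dP^j$ of message passing when $d\to\infty$ before $P$. Our $j_l$ are higher-order cumulant analogues, which govern recovery inside the span.

For teachers with independent weights and $P\asymp d$, [BCN+25] predict that neurons become statistically identifiable at $n\asymp d^2$. They ask whether efficient algorithms can achieve this, and find the evidence inconclusive for some distributions of strengths. For equal strengths, [ZBG26] predict that SGD needs about $P^L$ samples. Our theorem settles the orthonormal version of the question, for bounded ratios of strengths, in the low-degree model.

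Cumulant bounds for low-degree estimation are due to [SW22]. Almost orthonormal bases are used in [KMW24, CGGV25], and our Haar integrals rest on Weingarten calculus [CŚ06]. The algorithm borrows Fourier reweighting [GVX14], a root-of-unity formula for cumulants [Goo75], relative perturbation bounds [JW23], Kronecker products of tensor slices [HSSS16], and rounding under constraints on unfoldings [MSS16, SS17].

### 1.2 Our contributions

- We find the threshold for directional recovery and the whole learning curve, for every profile of strengths in $[1,2]$. The algorithm does not need to know the strengths.
- We develop a low-degree lower bound for estimating a hidden rotation of full rank. Revealing all neurons but one cannot give our bound, because orthogonality and the span then determine the last. Lemmas 4.1 and 4.2 do not refer to the regression model.

## 2 Setup and main result

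**Notations.** For vectors and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_{\rm op}$ is the operator norm. Functions of $x$ carry the Gaussian $L^2$ norm. The normalized Hermite polynomials are $h_l$, and $\phi=\sum_l\hat\phi_lh_l$. The symmetric Hermite tensors $\Phi_p(x)$ are defined by $e^{u\cdot x-u\cdot u/2}=\sum_p\langle\Phi_p(x),u^{\otimes p}\rangle/\sqrt{p!}$. The index positions of a tensor are its *legs*. Limits are taken as $d\to\infty$. Unless called absolute, constants may depend on $\phi$ and on the parameters $\sigma,c_0$ below.

### 2.1 Input and target function

Fix $c_0>0$ and $\sigma\ge0$, and let $d^{c_0}\le P\le d$. We observe independent samples
$$
x\sim\mathcal N(0,I_d),\qquad y=f_*(x)+\sigma\xi,\qquad f_*(x)=\frac1{\sqrt P}\sum_{k=1}^Pa_k\phi(v_k\cdot x).
$$
Here $\xi\sim\mathcal N(0,1)$ is independent of $x$, the columns of $V=(v_1,\dots,v_P)$ are orthonormal, and $a_k\in[1,2]$.

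**Assumption 1.** The link $\phi$ is measurable and has polynomial growth. It satisfies $\hat\phi_0=0$ and $\hat\phi_2\ne0$. There is a least $L\ge3$ with $\hat\phi_L\ne0$.

This includes the links of [RL24] and the centered ReLU. Note that $j_L=1$. For $n\ge P^2$ we have $N(n)\ge P^{2/L}$ and $\Delta(n)\le1$. Moreover $N$ increases and $\Delta$ decreases with $n$. Define the crowded set and its energy by
$$
U(n)=\big\{k:\#\{k':|a_{k'}-a_k|\le\Delta(n)\}>N(n)\big\},\qquad
\mathcal R(n)=\frac{\sum_{l\ge3}\hat\phi_l^2}P\sum_{k\in U(n)}a_k^2 .
$$
We usually write $N$ and $\Delta$ for $N(n)$ and $\Delta(n)$.

### 2.2 Learner models and the algorithm

A *degree-$D$ estimator* is a polynomial of total degree at most $D$ in the training inputs, with coefficients in $L^2(\mathcal N(0,I_d))$. The coefficients may depend in any measurable way on all the labels, on the strengths, and on the subspaces
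$$
\operatorname{span}\{v_k:a_k\in[1+i\Delta,\,1+(i+1)\Delta)\},\qquad i=0,1,\dots \tag{2}
$$
We grant these subspaces because a fine spectral decomposition is efficient but need not have low degree.

The algorithm uses $\eta=\log^{-10}d$ and batches of size $n'=\lceil n\log^{C'}d\rceil$, with $C'$ large. The symbol $\hat{\mathbb E}$ denotes an average over a fresh batch. The same batches serve all filters $R$ and all candidates $u$ below. To each sample we attach $g=x+ix'$, where $x'$ is an independent standard Gaussian vector.

**Stage 1 (localization).** Compute independent copies $\hat A_0,\hat A_1,\hat A_2$ of $\frac{\sqrt P}{\sqrt2\hat\phi_2}\operatorname{Re}\hat{\mathbb E}[y\,gg^\top]$. Let the rows of $R_0$ be the top $P$ eigenvectors of $\hat A_0$. For each $a$ in an $\eta\Delta$-net of $[1,2]$, form
$$
\hat M=R_0\big(\tfrac12(\hat A_1\hat A_2+\hat A_2\hat A_1)-a\hat A_1\big)R_0^\top,\qquad R=\Delta^2R_0^\top(\hat M^2+\Delta^2)^{-1}R_0 .
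$$

**Stage 2 (separation).** Let $l$ attain the maximum in (1), and put $j=j_l$ and $\omega=e^{2\pi i/l}$. Here a batch consists of $n'$ tuples of $l$ samples. From each tuple form
$$
w=e^{i(y_1+\dots+y_l)},\qquad \tilde g=l^{-1/2}\textstyle\sum_{s=1}^l\omega^sx_s .
$$
For each $R$, let $\hat K,\hat K'$ be independent copies of $\hat{\mathbb E}[w(R\tilde g)^{\otimes l}]$, with matrix slices indexed by $I\in[d]^{l-2}$. Put $\hat Q=P^j\operatorname{Re}\sum_I\hat K_I\otimes\hat K_I'$.

For a $d^2\times d^2$ matrix $Q'$, consider the two $d\times d^3$ unfoldings that single out one of its two row legs, and let $\|Q'\|_\square$ be the larger of their operator norms. Minimize $\|Q'\|_\square$ over real $Q'$ with $\|Q'-\hat Q\|_{\rm op}\le\eta$. This is a convex program. For polynomially many standard Gaussian $\zeta\in\mathbb R^{d^2}$, reshape $Q'\zeta$ into a $d\times d$ matrix and keep its top left singular vector as a candidate.

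**Stage 3 (verification and fitting).** For each candidate $u$, compute
$$
\hat C_u=\tfrac{\sqrt P}{\sqrt{L!}\,\hat\phi_L}\operatorname{Re}\hat{\mathbb E}\big[y\,(u\cdot g)^{L-2}gg^\top\big].
$$
If its two largest singular values differ by at least $1/2$, accept its top singular vector. Keep a maximal set of accepted vectors whose pairwise inner products are at most $1/2$ in absolute value. Finally, fit a predictor $\hat f$ as in Appendix B.3.

### 2.3 Main result

For $S\subseteq[P]$, let $\Pi_{S,l}$ be the orthogonal projection onto the degree-$l$ Hermite polynomials in $(v_k\cdot x)_{k\in S}$.

**Theorem 2.1 (Main Theorem).** *Under Assumption 1 there are $C,c>0$ such that the following statements hold uniformly in the strengths.*

**(a)** *Let $\sigma\ge0$ and $n\ge dP$. For every $V$, the algorithm uses at most $n\log^Cd$ samples and polynomial time. With probability $1-o(1)$, each vector it returns is within $1/\log d$ of $\pm v_k$ for a distinct $k$. All but $o(P)$ of the indices outside $U(n)$ occur, and all $P$ indices occur if $U(n)=\emptyset$. Moreover,*
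$$\|\hat f-f_*\|^2\le\mathcal R(n)+o(1).$$

**(b)** *Let $\sigma>0$, $n\ge P^2$ and $\log d\le D\le P^c$, and let $V$ be uniformly random. There are disjoint sets $S\subseteq[P]$ with $\sum_S\sum_{k\in S}a_k^2\ge(1-o(1))\sum_{k\in U(n)}a_k^2$ and the following property. Every degree-$D$ estimator $\hat f$ using at most $n/D^C$ samples satisfies*
$$\mathbb E\|\Pi_{S,l}(\hat f-f_*)\|^2\ge(1-o(1))\|\Pi_{S,l}f_*\|^2$$
*uniformly over these $S$ and $3\le l\le D$. In particular,*
$$\mathbb E\|\hat f-f_*\|^2\ge(1-o(1))\,\mathcal R(n).$$

**(c)** *Let $\sigma>0$ and let $V$ be uniformly random. Any procedure that, with probability at least $1/2$, returns $P$ unit vectors covering every $v_k$ up to sign and error $0.1$ needs $c\,dP$ samples.*

**Remark.** Take $D$ polylogarithmic. Then (a) and (b) give the same learning curve up to logarithmic factors in the sample size. If even one neuron is crowded, (b) gives a group of neurons whose higher-order components are estimated no better than by zero. In this sense the threshold for complete recovery is $dP+\inf\{n\ge P^2:U(n)=\emptyset\}$.

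**Corollary 2.2.** *If $a_k=1+\Delta_0k/P$ with $\Delta_0\in[0,1]$, the threshold is of order*
$$
dP+\min_{3\le l\le L}\ \min\Big\{P^{\,j_l+l/2},\ P^{\frac{3l+2j_l}{l+2}}\Delta_0^{-\frac{2l}{l+2}}\Big\},
$$
*where the last expression is infinite for $\Delta_0=0$. In particular, the table in Section 1 holds.*

## 3 The population analysis

This section is heuristic and is not used in the proofs.

### 3.1 Higher-order terms: how many neurons can be separated

Reweight a sample by $e^{iy}$. Since $y$ is a sum, the coordinates $v_k\cdot x$ remain independent under the resulting complex measure. Each is tilted by $e^{ia_k\phi/\sqrt P}$. The $l$-th cumulant tensor of $x$ is therefore $\sum_k\lambda_kv_k^{\otimes l}$, with $|\lambda_k|\asymp P^{-j_l/2}$.

Its entries are estimated with error $n^{-1/2}$. In dimension $N$, spectral methods need a signal-to-noise ratio of $N^{l/4}$. This gives $n\ge P^{j_l}N^{l/2}$, and optimizing over $l$ gives $N(n)$. A higher power of the link lowers the tensor order but costs a factor of $P$.

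### 3.2 Second-order terms: how many neurons must be separated

The quadratic part estimates $A=\sum_ka_kv_kv_k^\top$ with entrywise error $\sqrt{P/n}$. On a subspace of dimension $N$ this error has operator norm $\Delta$. If only $N$ eigenvalues lie within $\Delta$ of $a_k$, we can hope to confine $v_k$ to $N$ dimensions and finish with the tensor method. If many more do, neither source of information can make the first step.

## 4 From the population analysis to a lower bound

We hide a group of neurons with similar strengths and reveal all the others. First-order statistics can estimate sums of directions, so we also split the group into bins and reveal the sum over each bin. What remains unknown is a random rotation.

### 4.1 Technical lemmas for a hidden rotation

Let $D\ge3$ and $m=b^2\ge32D^2$. Split $[m]$ into $b$ bins of size $b$. Let $H\subset\mathbb R^m$ consist of the vectors that sum to zero on every bin. Let $W$ be Haar distributed on the orthogonal maps that fix $H^\perp$ pointwise. It acts on all legs of a tensor, and a tensor fixed by every such map is called *invariant*.

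For $f\in\mathbb C^m$, let $\operatorname{osc}f$ be the largest $|f(k)-f(k')|$ with $k,k'$ in one bin. Put
$$
T_l[f]=\sum_kf(k)e_k^{\otimes l},\qquad |f|_*=\max\{\|f\|_\infty,\ m^{1/4}\operatorname{osc}f\}.
$$
An *atom* is, up to a permutation of legs, a tensor $X_0\otimes T_{l_1}[f_1]\otimes\dots\otimes T_{l_q}[f_q]$ with $q\ge1$, all $l_i\ge1$, and $X_0$ invariant (possibly a scalar). Its *cost* is $\|X_0\|\,m^{q-1}\prod_i|f_i|_*m^{-l_i/4}$. The *size* $s(X)$ is the infimum of the total cost over all decompositions of $X$ into atoms. It is a seminorm. For invariant $X_0$ and $X$ of order $p$,
$$
s(X\otimes X')\le m\,s(X)s(X'),\quad s(X_0\otimes X)\le\|X_0\|s(X),\quad s(X)\le(2m^2)^p\max|X_{k_1\dots k_p}|. \tag{3}
$$
The last bound follows by expanding $X$ in the standard basis.

**Lemma 4.1 (Haar cumulants).** *Let $X_1,\dots,X_r$ have positive orders with sum $\ell\le2D$, and let $\mathcal K=\operatorname{cum}(WX_1,\dots,WX_r)$. For an absolute constant $C$,*
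$$\|\mathcal K\|\le D^{C\ell}\,m\prod_is(X_i).$$
*If the arguments are split into two nonempty sets and $\mathcal K$ is viewed as a matrix accordingly, then $\|\mathcal K\|_{\rm op}\le D^{C\ell}\prod_is(X_i)$.*

**Remark.** The factor $m$ saved in the operator norm is what makes the final threshold sharp.

Given a sample size $n_1$, put $\epsilon=\min\{n_1^{-1/2},1/m\}$. A tensor of order $p\ge1$ is *$\delta$-small* if it is the sum of an invariant tensor of norm at most $\delta^p$ and a tensor of size at most $\epsilon\delta^p$. By (3) and $m\epsilon\le1$, any tensor product of $\delta$-small tensors is $2\delta$-small.

**Lemma 4.2 (Low-degree correlation).** *There is an absolute constant $C_*$ with the following property. Let $z_1,\dots,z_{n_1}\in\mathbb R^m$ be bounded, independent, and independent of $W$. Suppose that $\mathbb E\Phi_p(z_i)$ is $D^{-C_*}$-small for all $i$ and $1\le p\le2D$. Let $X$ be a real tensor of order $1\le l\le D$, and let $G$ be a tensor-valued polynomial of degree at most $D$ in $(Wz_1,\dots,Wz_{n_1})$. Then*
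$$|\mathbb E\langle WX,G\rangle|\le D^{C_*l}\,m\,s(X)\,(\mathbb E\|G\|^2)^{1/2}.$$

### 4.2 Application to a crowded group

Work in the setting of Theorem 2.1(b) with $U(n)\ne\emptyset$. Then $N<P$ and $n\le P^{1+L/2}$. Let $b=\lfloor\sqrt N D^{-C_1}\rfloor$ and $m=b^2$. We first choose $C_1$ large, then the constant $C$ of the theorem large, and then $c$ small. In particular $m\ge P^{1/L}\ge D^{4C_1}$.

A *group* is a union of $b$ bins of $b$ neurons each. The strengths in the group must differ by at most $\Delta$, and those in one bin by at most $\Delta/b$.

**Lemma 4.3 (Conditional moments).** *Index a group by $[m]$. Let $z\sim\mathcal N(0,I_m)$, $F(z)=P^{-1/2}\sum_{k\le m}a_k\phi(z_k)$ and $\tilde y=F(z)+\sigma\xi$. Let $n_1\le n/D^C$. If $|\tilde y|\le\log d$ and $1\le p\le2D$, then*
$$\mathbb E\big[\Phi_p(z)\mid\tilde y,\ \|z\|_\infty\le\log d\big]\quad\text{is $D^{-C_*}$-small.}$$

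The target tensor $T_l[a]$ has norm at least $\sqrt m$ and size at most $2m^{-l/4}$. The two lemmas therefore bound its normalized correlation with any low-degree estimator by $2D^{C_*l}m^{1/2-l/4}$, which vanishes for $l\ge3$.

## 5 Conclusion and limitations

The cost of directional recovery is set by comparing the number of neurons that second-order terms leave mixed with the number that higher-order cumulants can separate.

Our lower bound is a theorem about low-degree estimators, and it is only evidence of hardness for general algorithms. It requires label noise, while the algorithm also covers the noiseless model of [RL24]. The algorithm is not SGD, and we do not know whether gradient training attains these rates. We assume exact orthogonality, comparable strengths, and $P$ polynomial in $d$.

## References

- [BAGJ21] G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
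- [BCN+25] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv:2505.24849.
- [Bri69] D. Brillinger. The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.*, 1969.
- [CGGV25] A. Carpentier, S. M. Giancola, C. Giraud, N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
- [CGT12] R. Chen, A. Gittens, J. Tropp. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference*, 2012.
- [CŚ06] B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
- [DKLM26] L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
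- [DLB25] A. Damian, J. D. Lee, J. Bruna. The generative leap. arXiv:2506.05500.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- [Goo75] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- [GVX14] N. Goyal, S. Vempala, Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.
- [HSSS16] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. *STOC*, 2016.
- [JW23] M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 2023.
- [KMW24] D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.
- [LM26] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
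- [MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.
- [OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features. *COLT*, 2024.
- [RL24] Y. Ren, J. D. Lee. Learning orthogonal multi-index models: a fine-grained information exponent analysis. arXiv:2410.09678.
- [RNWL25] Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
- [SS17] T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- [ZBG26] S. Zhou, J. Barbier, S. Goldt. Mesoscopic learning dynamics of extensive-width neural networks. arXiv:2610.23779.
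- [ZSJ+17] K. Zhong, Z. Song, P. Jain, P. Bartlett, I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.

---

## Appendix A. Preliminaries

### A.1 Cumulants and Wick products

We apply the following standard facts entrywise to tensors.

**(F1)** We have $\operatorname{cum}(Y_1,\dots,Y_r)=\sum_{\mathcal P}\mu(\mathcal P)\prod_{B\in\mathcal P}\mathbb E\prod_{i\in B}Y_i$. The sum is over partitions of $[r]$, and $\mu(\mathcal P)=(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!$. The sum of $\mu(\mathcal P)$ over all coarsenings of a partition is $1$ if that partition has one block and $0$ otherwise. A cumulant with $r\ge2$ vanishes if one argument is constant.

**(F2)** [Bri69] We have $\operatorname{cum}(Y_1,\dots,Y_r)=\sum_{\mathcal P}\operatorname{cum}\big(\operatorname{cum}(Y_i,i\in B\mid W):B\in\mathcal P\big)$.

**(F3)** The Wick product ${:}Y_1\cdots Y_r{:}$ is the coefficient of $t_1\cdots t_r$ in $e^{t\cdot Y}/\mathbb Ee^{t\cdot Y}$. It equals $Y_1\cdots Y_r$ plus a linear combination of products over proper subsets. Differentiating the generating function gives $\mathbb E[Y_0\,{:}Y_1\cdots Y_r{:}]=\operatorname{cum}(Y_0,\dots,Y_r)$. It also shows that the expected product of two Wick products is a sum of products of cumulants, over the partitions in which every block meets both factors.

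**(F4)** A polynomial $g$ of degree $p$ in Gaussian variables satisfies $\|g\|_{L^q}\le(q-1)^{p/2}\|g\|_{L^2}$ for $q\ge2$.

### A.2 Population moments and concentration

For a law of $z$, define $\kappa_p(t)$ by
$$
\sum_{p\ge1}\kappa_p(t)\frac{u^p}{p!}=\log\frac{\mathbb E\,e^{t\phi(z)+uz-u^2/2}}{\mathbb E\,e^{t\phi(z)}}. \tag{4}
$$
For Gaussian $z$ this is smooth in imaginary $t$ near $0$. For $p\ge3$, its first nonzero derivative at $0$ has order $j_p$ and is real.

**Lemma A.1.** *We have $\mathbb E[y\,g^{\otimes p}]=\sqrt{p!}\,\hat\phi_pP^{-1/2}\sum_ka_kv_k^{\otimes p}$. Also $\mathbb E[w\tilde g^{\otimes l}]=\sum_k\lambda_kv_k^{\otimes l}$, where $|\lambda_k|\asymp P^{-j/2}$ and $|\operatorname{Re}P^j\lambda_k^2|\asymp1$.*

*Proof.* The first identity follows from $\mathbb E_{x'}g^{\otimes p}=\sqrt{p!}\,\Phi_p(x)$. Put $M_0=\mathbb Ee^{iy}$, which equals $e^{-\mathbb Ey^2/2}+o(1)$. By independence, for small $u\in\mathbb C^d$,
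$$
\mathbb Ee^{iy+u\cdot x}=M_0\exp\Big(\frac{u\cdot u}2+\sum_{p\ge1}\sum_k\kappa_p\big(ia_k/\sqrt P\big)\frac{(u\cdot v_k)^p}{p!}\Big).
$$
Replace $u$ by $\omega^su/\sqrt l$ and multiply over $s\in[l]$. All terms of degree below $l$ cancel. Hence $\lambda_k=l^{1-l/2}M_0^l\,\kappa_l(ia_k/\sqrt P)$. Finally, $\kappa_l(ia/\sqrt P)=(ia/\sqrt P)^j(c'+o(1))$ for a real $c'\ne0$. ∎

For a random matrix, $\|\cdot\|_{L^q}$ denotes the $L^q$ norm of its operator norm.

**Lemma A.2.** *Let $(g_t,Y_t)$ be i.i.d. The real and imaginary parts of $g_t$ are centered Gaussian vectors with covariance at most $I_d$, and $Y_t$ is a matrix of size at most $d$, possibly dependent on $g_t$. Let $F_1,F_2$ be fixed matrices of size at most $d$, with $\|F_i\|_{\rm op}\le1$ and $\|F_i\|^2\le N'\le n'$. Put $Z_t=(F_1g_t)(F_2g_t)^\top\otimes Y_t$. For $q\ge\log(n'd)$,*
$$\Big\|\frac1{n'}\sum_{t\le n'}(Z_t-\mathbb EZ_t)\Big\|_{L^q}\le Cq^2\sqrt{N'/n'}\ \|Y_1\|_{L^{2q}}.$$

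*Proof.* By symmetrization and Hermitian dilation, the matrix moment inequality [CGT12, Theorem A.1] bounds the $L^q$ norm of the unnormalized sum by
$$
C\sqrt{qn'}\max\{\|\mathbb EZZ^*\|_{\rm op},\|\mathbb EZ^*Z\|_{\rm op}\}^{1/2}+Cq\,(n')^{1/q}\|Z\|_{L^q}.
$$
By Hölder's inequality, $\|\mathbb EZZ^*\|_{\rm op}\le\sup_{\|u\|=1}\mathbb E\big[\|Y\|_{\rm op}^2\|F_2g\|^2|u^*F_1g|^2\big]\le CN'\|Y\|_{L^4}^2$. The same holds for $Z^*Z$. Also $\|Z\|_{L^q}\le CqN'\|Y\|_{L^{2q}}$. ∎

## Appendix B. Analysis of the algorithm

We may cap $n$ at $dP+P^{1+L/2}$, since $U(n)$ is empty from that point on. We use Lemma A.2 with $q\asymp\log^2d$, together with $\|y\|_{L^q}\le q^C$. By Markov's inequality, each resulting estimate fails with probability $d^{-\omega(1)}$, so polynomially many hold together. All powers of $\log d$ that arise are independent of $C'$ and are absorbed by choosing $C'$ large.

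### B.1 Stage 1: localization

Call $k$ *good* if
$$\tilde N_k:=\sum_{k'}\frac\Delta{|a_{k'}-a_k|+\Delta}\le N\log^3d.$$

**Lemma B.1.** *All but $o(P)$ indices outside $U(n)$ are good. If $U(n)=\emptyset$, all indices are good.*

*Proof.* An interval of length $\Delta$ contains at most $N$ strengths with index outside $U(n)$. Hence, for every $a\in[1,2]$,
$$\sum_{k\notin U(n)}\frac{\Delta}{|a_k-a|+\Delta}\le CN\log d.$$
This proves the second claim. Summing over $a=a_{k'}$ gives $\sum_{k\notin U(n)}\tilde N_k\le CPN\log d$, and Markov's inequality proves the first. ∎

**Lemma B.2.** *Let $k$ be good and $|a-a_k|\le\eta\Delta$. The corresponding symmetric matrix $R$ satisfies $\|R\|_{\rm op}\le1$, $\|R\|^2\le CN\log^3d$ and $\|Rv_k-v_k\|=o(1)$.*

*Proof.* Let $A=\sum_ka_kv_kv_k^\top$. Lemmas A.1 and A.2 give
$$
\|F_1(\hat A_i-A)F_2^\top\|_{\rm op}\le\eta\sqrt{PN'/n} \tag{5}
$$
for matrices $F_1,F_2$ as in Lemma A.2 that are independent of $\hat A_i$. Taking $N'=d$ gives $\|\hat A_i-A\|_{\rm op}\le\eta$. By the Davis–Kahan theorem, $\|R_0^\top R_0-VV^\top\|_{\rm op}\le C\eta$. So the square matrix $B_0=R_0V$ satisfies $\|B_0^\top B_0-I\|_{\rm op}\le C\eta$.

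Condition on $R_0$, and put
$$
M=R_0(A^2-aA)R_0^\top=B_0\operatorname{diag}\big(a_{k'}(a_{k'}-a)\big)B_0^\top,\qquad J=\Delta^{1/2}(|M|+\Delta)^{-1/2}.
$$
The singular values of $M$ are comparable to the numbers $|a_{k'}-a|$. Hence $\|J\|_{\rm op}\le1$ and $\|J\|^2\le C\tilde N_k$.

Write $\hat A_1\hat A_2-A^2=(\hat A_1-A)\hat A_2+A(\hat A_2-A)$. Apply (5) with the matrices $JR_0$, $JR_0\hat A_2/3$ and $JR_0A/2$. Since $PN/n=\Delta^2$, we obtain
$$\|J(\hat M-M)J\|_{\rm op}\le C\eta\Delta\log^{3/2}d=o(\Delta).$$

The singular values of $J(M-i\Delta)J$ lie in $[\Delta/\sqrt2,\Delta]$. Therefore $\Delta(M-i\Delta)^{-1}=JYJ$ and $\Delta(\hat M-i\Delta)^{-1}=J\hat YJ$, where $\|Y\|_{\rm op}\le\sqrt2$ and $\|\hat Y-Y\|_{\rm op}=o(1)$. Take imaginary parts. The matrix $R_1=\Delta^2(\hat M^2+\Delta^2)^{-1}$ then satisfies
$$\|R_1\|\le2\|J\|,\qquad \|R_1-\Delta^2(M^2+\Delta^2)^{-1}\|_{\rm op}=o(1).$$

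The vector $u=B_0^{-\top}e_k$ equals $R_0v_k+O(\eta)$ and has $\|Mu\|\le C\eta\Delta$. Thus $R_1u=u+o(1)$. The claims follow from $R=R_0^\top R_1R_0$. ∎

### B.2 Stage 2: separation

**Lemma B.3.** *For every constant $\varepsilon>0$, polynomially many draws of $\zeta$ give, with probability $1-o(1)$, a candidate within $\varepsilon$ of $\pm v_k$ for each good $k$.*

*Proof.* Condition on the matrix $R$ of Lemma B.2. Put $B=RV$, $\Gamma=B^\top B$ and $K=\sum_{k'}\lambda_{k'}(Be_{k'})^{\otimes l}$, which is the mean of $\hat K$. Define
$$
Q=P^j\operatorname{Re}\sum_IK_I\otimes K_I=(B\otimes B)\operatorname{diag}\big(\operatorname{Re}P^j\lambda_{k'}\lambda_{k''}\,\Gamma_{k'k''}^{l-2}\big)(B\otimes B)^\top .
$$
We have $\|B\|_{\rm op}\le1$, $B^\top v_k=e_k+o(1)$ and $Be_k=v_k+o(1)$. Hence $Qv_k^{\otimes2}=\varrho\,v_k^{\otimes2}+o(1)$ with $|\varrho|\asymp1$.

After the four factors $B$ are removed, each unfolding in $\|Q\|_\square$ has orthogonal rows. Their squared norms are at most $C\sum_{k''}\Gamma_{k'k''}^2\le C$. So $\|Q\|_\square\le C$.

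*Concentration.* Write $K(Z)$ for the matrix obtained by contracting $l-2$ legs of $K$ with a vector $Z$. Let $Z=R\tilde g$ be independent of $\hat K'$. Then $\|K(Z)\|_{\rm op}\le\max_{k'}|\lambda_{k'}|\,|Z\cdot Be_{k'}|^{l-2}$, so $\|K(Z)\|_{L^q}=\tilde O(P^{-j/2})$. Conditionally on $Z$, apply Lemma A.2 with the scalars $Y_t=w_t'(Z\cdot Z_t')^{l-2}$, where $Z'_t=R\tilde g'_t$. This gives
$$\|(\hat K'-K)(Z)\|_{L^q}=\tilde O\big(\sqrt{N^{l-1}/n'}\big).$$

Now $\sum_I(\hat K-K)_I\otimes\hat K_I'$ is, given $\hat K'$, the centered average of $Z_tZ_t^\top\otimes w_t\hat K'(Z_t)$. Similarly, $\sum_IK_I\otimes(\hat K'-K)_I$ is the centered average of $w'_tK(Z_t')\otimes Z_t'Z_t'^\top$. Two more applications of Lemma A.2 give
$$
\|\hat Q-Q\|_{\rm op}=\tilde O\Big(\sqrt{P^jN/n'}+P^jN^{l/2}/n'\Big)\le\eta/2,
$$
because $n=P^jN^{l/2}$. Thus $Q$ is feasible. The computed $Q'$ therefore satisfies $\|Q'\|_\square\le C$ and $Q'v_k^{\otimes2}=\varrho\,v_k^{\otimes2}+o(1)$.

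*Rounding.* Let $X(\zeta)$ be $Q'\zeta$ reshaped into a matrix. For a $d\times d$ Gaussian series, [Tro15, Theorem 4.1.1] states that $\mathbb E\|X\|_{\rm op}\le\sqrt{2v\log(2d)}$, where $v=\max\{\|\mathbb EXX^\top\|_{\rm op},\|\mathbb EX^\top X\|_{\rm op}\}$. Here $v=\|Q'\|_\square^2$.

Write $\zeta=\zeta_0v_k^{\otimes2}+\zeta'$ with independent orthogonal parts. By Jensen's and Markov's inequalities, $\|X(\zeta')\|_{\rm op}\le C\sqrt{\log d}$ with probability at least $1/2$. For a large constant $\Lambda$, the event $\zeta_0\ge\Lambda\sqrt{\log d}$ has probability at least $d^{-\Lambda^2}$. On both events,
$$\|X(\zeta)/\zeta_0-\varrho\,v_kv_k^\top\|_{\rm op}\le C/\Lambda+o(1).$$
Choose $\Lambda$ large in terms of $\varepsilon$ and make $d^{\Lambda^2+1}$ draws. ∎

### B.3 Stage 3: verification and fitting

**Lemma B.4.** *Every accepted vector is within $C\eta$ of some $\pm v_k$, and every good $k$ occurs.*

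*Proof.* By Lemmas A.1 and A.2, each $\hat C_u$ is within $\eta$ in operator norm of $C_u=\sum_ka_k(u\cdot v_k)^{L-2}v_kv_k^\top$. If $u$ passes the test, the top two singular values of $C_u$ differ by at least $1/4$. Its top singular vector is then some $\pm v_k$, and the Davis–Kahan theorem gives the first claim.

If $u$ is within a small enough constant of $\pm v_k$, the $k$-th eigenvalue of $C_u$ has absolute value at least $0.9$, and all others have absolute value at most $0.1$. Lemma B.3 now gives the second claim. ∎

Let $S_0$ be the recovered set. Replace the returned vectors by the nearest orthonormal family $(u_k)$. With suitable signs, $\sum_{k\in S_0}\|u_k-v_k\|^2\le C\eta^2P$. The predictor $\hat f$ is the sum of three parts.

1. The linear part is $\hat{\mathbb E}[yx]\cdot x$. Its expected squared error is $O(d/n')$.
2. The quadratic part is $\hat\phi_2P^{-1/2}\langle\tilde A,\Phi_2(x)\rangle$, where $\tilde A$ is the rank-$P$ truncation of $\hat A_0$. Its squared error is $O(\eta^2)$, since $\|\tilde A-A\|^2\le8P\eta^2$.
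3. The last part is $\sum\hat{\mathbb E}[y\,h_p(u_k\cdot x)]\,h_p(u_k\cdot x)$, summed over $k\in S_0$ and $3\le p\le\log\log d$. It does not depend on the signs of the $u_k$. These features are orthonormal, and by (F4) the total variance of the coefficients is $\tilde O(P/n')$.

It remains to bound the approximation error of the last part. Replace one leg at a time in $\sum_{k\in S_0}a_k(v_k^{\otimes p}-u_k^{\otimes p})$. Each of the $p$ resulting sums has orthogonal terms, so the norm is at most $Cp\eta\sqrt P$. The Hermite tail beyond $\log\log d$ is $o(1)$. Hence, with probability $1-o(1)$,
$$
\|\hat f-f_*\|^2\le\frac{\sum_{p\ge3}\hat\phi_p^2}P\sum_{k\notin S_0}a_k^2+o(1). \tag{6}
$$

## Appendix C. Proofs for the lower bound

### C.1 Proof of Lemma 4.1

By multilinearity we may assume that each $X_i$ is an atom. Invariant factors come out of the cumulant and multiply both norms by their Euclidean norm, so we discard them. Then $X_i$ is a product of $q_i$ factors $T_l[f]$, which we call *vertices*. Normalize each to $|f|_*=1$. The product of the costs is $\mathsf c=m^{\sum_i(q_i-1)-\ell/4}$.

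Project each leg onto $H$ or $H^\perp$. Fix one of these $2^\ell$ choices, with $h$ legs in $H$. Put $\nu=\dim H$, so that $\nu\ge m/2\ge4h^2$.

**Step 1: expansion in matchings.** For a perfect matching $\pi$ of the $H$-legs, let $\delta_\pi\in H^{\otimes h}$ be the product of identity matrices along its pairs. Let $X_\pi$ be the contraction of $\bigotimes_iX_i$ with $\delta_\pi$. Averaging over $W$ is the orthogonal projection onto the span of the $\delta_\pi$ [CŚ06].

We have $\langle\delta_\pi,\delta_{\pi'}\rangle=\nu^{h/2-\operatorname{dist}(\pi,\pi')}$. Here $\operatorname{dist}$ is $h/2$ minus the number of cycles of $\pi\cup\pi'$. It is also the least number of *switches* that turn $\pi$ into $\pi'$, where a switch re-pairs the four ends of two pairs. At most $h^{2t}$ matchings lie at distance $t$ from a given one. So every principal submatrix of this Gram matrix can be inverted by an absolutely convergent Neumann series.

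In (F1), the term for a partition $\mathcal P$ is the projection onto the span of those $\delta_\pi$ whose pairs stay inside blocks of $\mathcal P$. Expand it by the Neumann series and sum over $\mathcal P$. This gives
$$
\mathcal K=\nu^{-h/2}\sum(-1)^{s}\,\nu^{-t}\,\delta_{\pi_s}\otimes X_{\pi_0}. \tag{7}
$$
The sum is over sequences $\pi_0\ne\pi_1\ne\dots\ne\pi_s$, with $s\ge0$, whose union is connected as a multigraph on $[r]$. The exponent is $t=\sum_i\operatorname{dist}(\pi_{i-1},\pi_i)$. Given $\pi_0$ and $t$, there are at most $(2h^2)^t$ sequences.

**Step 2: the contraction.** Let $c$ be the number of components of $\pi_0$ on $[r]$. Let $c_{\rm br}$ be the number of them that contain a bridge. We claim that
$$
\|X_{\pi_0}\|\le4^\ell\,m^{c+h/4-c_{\rm br}/2}\,\mathsf c. \tag{8}
$$

View $\pi_0$ as a multigraph on the vertices. It has at most $c+\sum_i(q_i-1)$ components, and $X_{\pi_0}$ factors over them. Each vertex carries an index $k\in[m]$. Each edge contributes an entry of the projector onto $H$. This projector is block diagonal with blocks $I-\mathbf 1\mathbf 1^\top/b$, so its entries are bounded by $1$ and its absolute row sums by $2$. Each $H^\perp$-leg contributes a vector of norm $m^{-1/4}$ that depends only on the bin.

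All indices in a component lie in one bin. Fix that bin and sum along a spanning tree. For a component with $e$ edges, the scalar sum is at most $b\,2^e$. Summing over the $b$ bins gives $m2^e$.

Suppose now that the component has a bridge, with $q'$ and $q''$ vertices and $e'$ and $e''$ edges on its two sides. The sum for one bin has the form $\psi'^\top(I-\mathbf 1\mathbf 1^\top/b)\psi''$, so it is at most $b\operatorname{osc}\psi'\operatorname{osc}\psi''$. A transposition within a bin preserves the projector and changes each vertex function by at most $m^{-1/4}$. Changing one vertex at a time gives $\operatorname{osc}\psi'\le q'2^{e'}m^{-1/4}$, and likewise for $\psi''$. The bound for this component is thus multiplied by at most $q'q''m^{-1/2}\le2^{q'+q''}m^{-1/2}$.

A bridge on $[r]$ is also a bridge on the vertices. Multiplying over components proves (8).

**Step 3: connectivity.** Refine a sequence in (7) into $t$ single switches. Each switch merges at most two components of the union of the matchings seen so far. Hence $t\ge c-1$.

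Suppose that $t=c-1$ and $c_{\rm br}\le1$. Then every switch uses edges from two different components of that union. We show by induction that the current matching has the same components as the union, and that at most $c_{\rm br}$ of them have bridges.

Of the two components involved in a switch, at least one has no bridge. It stays connected when its switched edge is removed. The switch therefore replaces the other edge by a path through this component. The merged graph is connected. If both components were bridgeless, so is the merged graph: the new edges lie on a cycle, and any old cycle through a removed edge can be rerouted through the other component.

Thus $\pi_s$ is connected, and it is bridgeless if $c_{\rm br}=0$. Given a nontrivial split of $[r]$, let $x$ be the number of pairs of $\pi_s$ that cross it. We have shown that
$$t=c-1\quad\Longrightarrow\quad x+c_{\rm br}\ge2.$$

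**Step 4: summation.** We have $\|\delta_{\pi_s}\|=\nu^{h/4}$ and $\|\delta_{\pi_s}\|_{\rm op}=\nu^{h/4-x/2}$. By (8), a term of (7) has Euclidean norm at most $8^\ell\nu^{-t}m^{c-c_{\rm br}/2}\mathsf c$. The bound on its operator norm is smaller by a factor $\nu^{-x/2}$.

Sum over $t\ge c-1$ and over the at most $\ell^\ell$ choices of $\pi_0$, using $c\le\ell$ and $2h^2/\nu\le1/2$. This gives $D^{C\ell}m\mathsf c$ for the Euclidean norm. For the operator norm, the terms with $t\ge c$ gain a factor $1/\nu$. The terms with $t=c-1$ gain the same factor by Step 3. ∎

### C.2 Proof of Lemma 4.2

Put $\theta_i=Wz_i$, $\mu_{i,p}=\mathbb E\Phi_p(z_i)$, $\delta=D^{-C_*}$ and $\rho=D^{-10}$. The constants $C$ in this proof do not depend on $C_*$.

Consider $r$ tensors that are $2\delta$-small and have total order $\ell\le2D$. By Lemma 4.1, the cumulant $\mathcal K$ of their rotations satisfies
$$
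\|\mathcal K\|\le(D^C\delta)^\ell\epsilon^{r-1},\qquad \|\mathcal K\|_{\rm op}\le(D^C\delta)^\ell\epsilon^r, \tag{9}
$$
the second for any nontrivial split. Indeed $m\epsilon\le1$, and the invariant parts contribute only when $r=1$.

For $\alpha\in\mathbb N^{n_1}$ with $|\alpha|\le D$, let $I_\alpha$ be its support. Let $\Psi_\alpha$ be the Wick tensor product of $\Phi_{\alpha_i}(\theta_i)$ over $i\in I_\alpha$, taken under the joint law of the $\theta_i$. It takes values in a tensor product of spaces of symmetric tensors. By (F3), every polynomial of degree at most $D$ has the form $g=\sum_\alpha\langle c_\alpha,\Psi_\alpha\rangle$, with $c_\alpha$ in the same space. We will show that
$$
\mathbb Eg^2\ge\tfrac12\sum_\alpha\|c_\alpha\|^2. \tag{10}
$$

**Step 1: one cumulant.** For nonzero $\alpha,\beta$, let $K_{\alpha\beta}$ be the joint cumulant of $(\Phi_{\alpha_i}(\theta_i))_{i\in I_\alpha}$ and $(\Phi_{\beta_i}(\theta_i))_{i\in I_\beta}$, viewed as a matrix. Put $K'_{\alpha\beta}=K_{\alpha\beta}-I$ if $\alpha=\beta$ and $|I_\alpha|=1$, and $K'_{\alpha\beta}=K_{\alpha\beta}$ otherwise. With $\chi_i=\max\{1,|\alpha_i-\beta_i|\}$, we claim that
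$$
\|K'_{\alpha\beta}\|_{\rm op}\le n_1^{-|I_\alpha\triangle I_\beta|/2}\prod_{i\in I_\alpha\cup I_\beta}\rho^{\chi_i}. \tag{11}
$$

Apply (F2). Given $W$, different samples are independent. So the only conditional cumulants that occur are the means $W\mu_{i,p}$ and, for $i\in I_\alpha\cap I_\beta$, the covariances
$$
\mathbf 1_{\alpha_i=\beta_i}I+\sum_{p=\chi_i}^{\alpha_i+\beta_i}\mathcal M_p(W\mu_{i,p})-W(\mu_{i,\alpha_i}\otimes\mu_{i,\beta_i}).
$$
Here $\mathcal M_p(X)=\mathbb E_{\theta\sim\mathcal N(0,I)}[\langle X,\Phi_p(\theta)\rangle\Phi_{\alpha_i}(\theta)\Phi_{\beta_i}(\theta)^\top]$. The formula comes from expanding $\Phi_{\alpha_i}\Phi_{\beta_i}^\top$ in Hermite polynomials. The identity term survives only in the case where we subtracted it.

If $I_\alpha\cap I_\beta=\emptyset$, then (11) follows from the second bound in (9).

Otherwise, $K'_{\alpha\beta}$ is a sum of at most $(2D+2)^{|I_\alpha\cap I_\beta|}$ terms. Each is a cumulant $\mathcal K$ as in (9), with maps $\mathcal M_p$ applied to some arguments. It has $r\ge|I_\alpha\triangle I_\beta|+1$ arguments and total order $\ell\in[\sum_i\chi_i,\,2D]$.

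To bound such a term, test it against two unit tensors. Let $J$ and $J'$ index the row and column legs on which no $\mathcal M_p$ acts. The result is $\sum_{J,J'}\mathbb E[\mathcal K_{JJ'}\,g_J\,g'_{J'}]$, with expectation over standard Gaussian variables. Here $\mathcal K_{JJ'}$ is a polynomial of degree at most $\ell$, and $g_J,g'_{J'}$ have degree at most $D$. Their squared $L^2$ norms sum to $\|\mathcal K\|^2$, $1$ and $1$ respectively. Apply Hölder's inequality with exponents $(2D+2,\,2+2/D,\,2)$, then (F4), then Cauchy–Schwarz. The term has operator norm at most $e(2D+1)^{\ell/2}\|\mathcal K\|$. The first bound in (9) now proves (11) for large $C_*$.

**Step 2: the Gram matrix.** By (F3), $\Sigma_{\alpha\beta}=\mathbb E\Psi_\alpha\Psi_\beta^\top$ is a sum of tensor products of matrices $K$. Write each as $K'$ or $I+K'$ and expand. The term consisting only of identities is $\mathbf 1_{\alpha=\beta}I$.

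In any other term, call $i\in I_\alpha\cup I_\beta$ *active* if it is not in an identity factor. A given set of $q$ active samples admits at most $(4D^2)^q$ partitions. By (11), each active sample contributes at most $\rho^{\chi_i}$, with a further factor $n_1^{-1/2}$ if it lies in $I_\alpha\triangle I_\beta$. This also holds when its two copies lie in different blocks, since it then contributes $n_1^{-1}\rho^{\alpha_i+\beta_i}$. Summing over $\beta$ one coordinate at a time gives
$$
\sum_\beta n_1^{(|I_\alpha|-|I_\beta|)/2}\,\|\Sigma_{\alpha\beta}-\mathbf 1_{\alpha=\beta}I\|_{\rm op}
\le(1+24D^2\rho)^D\Big(1+\frac{8D^2\rho}{n_1}\Big)^{n_1}-1\le\frac12 .
$$
The Schur test with weights $n_1^{-|I_\alpha|/2}$ gives $\|\Sigma-I\|_{\rm op}\le1/2$. This proves (10).

**Step 3: the correlation.** By (F3) and (F2),
$$\mathbb E[WX\otimes\Psi_\alpha]=\operatorname{cum}\big(WX,(W\mu_{i,\alpha_i})_{i\in I_\alpha}\big).$$
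By Lemma 4.1, its norm is at most $D^{Cl}m\,s(X)\,n_1^{-|I_\alpha|/2}\rho^{|\alpha|}$. Also $\sum_\alpha n_1^{-|I_\alpha|}\rho^{2|\alpha|}\le2$. Apply (10) to each coordinate of $G$ and use Cauchy–Schwarz. ∎

### C.3 Proof of Lemma 4.3

In this proof the $z_k$ are independent Gaussians conditioned on $|z_k|\le\log d$, and $\kappa_p$ is defined by (4) for this law. Put $J_p=\min\{j_p,L\}$ for $3\le p\le L$, and $J_p=1$ for all other $p\ge1$. Let
$$n_0=\min\Big\{\frac{Pm}{\Delta^2},\ \min_{3\le p\le L}P^{J_p}m^{p/2}\Big\}.$$
The cap on $J_p$ does not change this minimum, because $P^L\ge Pm^{L/2}$. By (1), $n_0\ge n(m/N)^{L/2}$. Also $n_0\ge mP$ and $m\le PD^{-2C_1}$. Hence, for $C$ large in terms of $C_1$,
$$
n_0^{-1/2}\le\epsilon D^{-C_1},\qquad \sqrt{m/P}\le D^{-C_1}. \tag{12}
$$

**Step 1: a product formula.** Let $\zeta\sim\mathcal N(0,1)$ and $\tau=\tilde y/\sigma^2+i\zeta/\sigma$. As a function of $z$, the likelihood of $\tilde y$ is proportional to $\mathbb E_\zeta e^{\tau F(z)}$. So the tensor to be bounded is
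$$
\frac{\mathbb E_\zeta\mathbb E_z[e^{\tau F}\Phi_p(z)]}{\mathbb E_\zeta\mathbb E_ze^{\tau F}}. \tag{13}
$$
For $|\tau|\le D^3$ we have $\mathbb E_ze^{\tau F}=1+o(1)$. This uses (12) and $\mathbb E\phi(z_k)=d^{-\omega(1)}$.

By Cauchy–Schwarz, the region $|\zeta|>D^2$ contributes $O(e^{-D^4/2})$ to the denominator and to each entry of the numerator. By (3) and $D\ge\log d$, this part of the numerator has size $o(\epsilon D^{-C_*p})$. The denominator is $1+o(1)$.

For $|\zeta|\le D^2$ we have $|\tau|\le D^3$. Independence and (4) give
$$
\mathbb E_z[e^{\tau F}\Phi_p(z)]=\frac{\mathbb E_ze^{\tau F}}{\sqrt{p!}}\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}T_{|B|}[f_{|B|}],\qquad f_l(k)=\kappa_l\big(\tau a_k/\sqrt P\big), \tag{14}
$$
where $\mathcal P$ ranges over partitions of the $p$ legs.

**Step 2: the functions $f_l$.** Let $t_1=1/(4\sup_{|z|\le\log d}|\phi(z)|)$, which is at least $D^{-O(1)}$. On the disc $|t|\le t_1$ we have $|\mathbb Ee^{t\phi}|\ge1/2$ and $|\mathbb E[e^{t\phi}h_l]|=O(1)$. By the moment–cumulant formula, $\kappa_l$ is analytic there and bounded by $O(l)^{3l}$.

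Its Taylor coefficients of order below $J_l$ vanish for the untruncated Gaussian. After truncation they are at most $O(l)^{3l}d^{-\omega(1)}$. For $l\le L$, this holds because only finitely many moments are involved. For $l>L$, only the constant term is needed, and $|\mathbb Eh_r(z_k)|\le d^{-\omega(1)}$ uniformly in $r\ge1$ by Cauchy–Schwarz.

Apply Cauchy's estimates to $a\mapsto\kappa_l(\tau a/\sqrt P)$ on $|a|\le3$. For $l\le2D$ they give
$$
\|f_l\|_\infty\le\Lambda_l,\qquad |f_l(k)-f_l(k')|\le\Lambda_l|a_k-a_{k'}|,\qquad \Lambda_l=D^{C_0l}P^{-J_l/2},
$$
where $C_0$ does not depend on $C_1$.

**Step 3: each factor is small.** There are three cases.

- For $l\ge3$ we have $|f_l|_*\le\Lambda_l$. So $s(T_l[f_l])\le D^{C_0l}n_0^{-1/2}m^{-(l-L)_+/4}$.
- For $l=2$, subtract the invariant tensor $f_2(1)I$, whose norm is at most $\Lambda_2\sqrt m$. The remainder has size at most $\Lambda_2\Delta m^{-1/2}\le D^{2C_0}n_0^{-1/2}$.
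- For $l=1$, subtract the bin averages of $f_1$. They form an invariant vector of norm at most $\Lambda_1\sqrt m$. The remaining function has sup norm and oscillation at most $\Lambda_1\Delta/b$. So the remainder has size at most $\Lambda_1\Delta m^{-1/2}\le D^{C_0}n_0^{-1/2}$.

By (12) and $m^{1/4}\ge D^{C_1}$, every factor in (14) is $\delta_1$-small, with $\delta_1=D^{C_0-C_1/L}$. Each product is therefore $2\delta_1$-small, and there are at most $(2D)^p$ partitions. Average over $\zeta$ in (13) and choose $C_1$ large. ∎

## Appendix D. Proof of the main theorem

**Part (a).** Combine Lemmas B.1 and B.4 with (6).

**Part (b).** Assume that $U(n)\ne\emptyset$. Call the intervals in (2) *cells*, and divide each into $b$ equal pieces. In each piece form as many bins of $b$ neurons as possible. In each cell form as many groups of $b$ bins as possible. Fewer than $2m$ neurons per cell are left over.

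Suppose that $q$ cells contain a crowded neuron. Let $U^+\supseteq U(n)$ be the set of neurons in these cells or in adjacent ones. Each of the $q$ cells, together with its neighbors, holds more than $N$ neurons, so $q\le3|U^+|/N$. At most $6qm=o(|U^+|)$ neurons of $U^+$ are left over. The groups therefore have the required total weight.

Fix a group $S$, and let $V_S$ be its $d\times m$ frame. By invariance of the prior, we may write $V_S=V'W$, where $W$ is as in Section 4.1 and is independent of $V'$ and the other directions. Put $z_i=V_S^\top x_i$, so that $V'^\top x_i=Wz_i$. Condition on the following:

- $V'$ and all directions outside $S$;
- the components of the $x_i$ orthogonal to the span of $V'$;
- the reduced labels $\tilde y_i=F(z_i)+\sigma\xi_i$;
- the indicators of the events $\|z_i\|_\infty\le\log d$.

These determine the labels and the subspaces (2). Given them, $W$ is still Haar distributed, and the $z_i$ are independent of $W$ and of each other. In the basis $V'$, the coefficient tensor $G$ of $\Pi_{S,l}\hat f$ is a polynomial of degree at most $D$ in $(Wz_i)_i$. The coefficient tensor of $\Pi_{S,l}f_*$ is $WX$, with $X=\hat\phi_lP^{-1/2}T_l[a]$.

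With probability $1-o(1)$, every sample has $\|z_i\|_\infty\le\log d$ and $|\tilde y_i|\le\log d$. This follows from Gaussian tails, Hoeffding's inequality and (12). On this event, Lemmas 4.2 and 4.3 give the conditional bound
$$
|\mathbb E\langle WX,G\rangle|\le2\big(D^{C_*}m^{-1/12}\big)^l\,\|X\|\,(\mathbb E\|G\|^2)^{1/2},\qquad 3\le l\le D.
$$
For small $c$ the prefactor is $o(1)$, uniformly in $l$. Thus $\mathbb E\|G-WX\|^2\ge(1-o(1))\|X\|^2$. Averaging over the conditioning proves the first inequality in (b). The projections $\Pi_{S,l}$ are mutually orthogonal, so summing over $S$ and $l$ proves the second.

**Part (c).** Each sample carries at most $\frac12\log(1+4\mathbb E\phi^2/\sigma^2)$ nats of information about $V$. For $k\le P/2$, the vector $v_k$ is, given its predecessors, uniform on the unit sphere of a subspace of dimension at least $d/2$. A fixed list of $P$ vectors therefore succeeds with prior probability at most $(2Pe^{-\Omega(d)})^{\lfloor P/2\rfloor}=e^{-\Omega(dP)}$. Fano's inequality gives the claim. ∎

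**Proof of Corollary 2.2.** For every $k$, the number of strengths within $\Delta$ of $a_k$ is of order $\min\{P,\,1+P\Delta/\Delta_0\}$. Up to constants, it is at most $N$ exactly when $N\ge P$ or $nN\ge P^3/\Delta_0^2$. Substituting (1) gives the formula.

For the first two rows of the table, use $j_L=1$ and $j_l\ge2$ for $3\le l<L$. For the last row, put $\psi(u)=\mathbb E\phi(z+u)=u^2/\sqrt2+u^L/\sqrt{L!}$. The joint cumulant of two copies of $\phi(z)$ and $l$ copies of $z$ is the $l$-th derivative at $0$ of
$$\operatorname{Var}\phi(z+u)=\sum_{r\ge1}\psi^{(r)}(u)^2/r!\,.$$
For $L\ge6$, this polynomial has no $u^3$ term and a positive $u^4$ term. Hence $j_3\ge3$ and $j_4=2$. Both minima are then attained at $(j,l)=(1,L)$ or $(2,4)$. ∎
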